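# Projected solutions of dissipative generalized quasivariational problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be an approximatively compact convex subset of a Banach space. Castellani, Giuli, Milasi and Scopelliti obtained projected solutions of a generalized quasivariational inequality under three assumptions: the constraint map $K$ is lower semicontinuous and closed with nonempty convex values, the operator is norm-to-weak\* upper semicontinuous with nonempty weak\*-compact convex values, and $K(C)$ is relatively compact. We keep the first two and weaken the third. If $K$ is continuous with compact values, it suffices that $K(U)$ be relatively compact for one relatively open set $U\subseteq C$ that is visited by every sequence generated by the "solve and project" iteration. No monotonicity, invariant convex set or acyclicity of the solution sets is required. This follows from a more general theorem, in which compactness of $K$ is replaced by a Palais–Smale type condition and a condensing condition on $U$. The proof rests on a mod $p$ degree argument for cycles of variational inequalities. An application to quasiconvex quasioptimization is included.

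**Keywords:** Generalized quasivariational inequality; Projected solution; Asymptotic fixed point theory; Quasioptimization

## 1. Introduction

Throughout the paper $X$ is a real Banach space with dual $X^*$, and $B$, $B^*$ are their closed unit balls. Given $\Phi:X\rightrightarrows X^*$ and $M\subseteq X$, a solution of the generalized variational inequality $GVI(\Phi,M)$ is a point
$$y\in M \text{ for which some } y^*\in\Phi(y) \text{ satisfies } \langle y^*,z-y\rangle\ge 0\quad\forall z\in M.$$
In the generalized quasivariational inequality $GQVI(\Phi,K)$ of Chan and Pang [1], a map $K:C\rightrightarrows X$ is given on a nonempty set $C\subseteq X$, and one looks for a point $x$ solving $GVI(\Phi,K(x))$. If the values of $K$ leave $C$, even the inclusion $x\in K(x)$ may be impossible. Aussel, Sultana and Vetrivel [2] therefore proposed a weaker notion. Let $P_C$ be the metric projection onto $C$ and put
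$$S(x)=\{y: y \text{ solves } GVI(\Phi,K(x))\},\qquad T=P_C\circ S:C\rightrightarrows C.$$
A *projected solution* of $GQVI(\Phi,K)$ is a fixed point of $T$. Our starting point is the following result of Castellani, Giuli, Milasi and Scopelliti.

**Theorem 1.1** ([3, Theorem 3.1]). *Let $C$ be approximatively compact and convex, and let $K(C)$ be relatively compact. A projected solution exists provided that*

(i) *$K$ is lower semicontinuous and closed, and its values are nonempty and convex;*

(ii) *on $K(C)$, the map $\Phi$ is norm-to-weak\* upper semicontinuous and its values are nonempty, weak\*-compact and convex.*

Weakening the relative compactness of $K(C)$ is proposed as a problem in [3, Section 5]. We approach it through the *orbits* of the problem, that is, the sequences $\{x_n\}_{n\ge0}\subseteq C$ with $x_{n+1}\in T(x_n)$. An orbit *meets* a set if at least one of its terms lies in that set. In Theorem 1.1 all orbits enter a compact convex invariant set after one step. The next example shows that all orbits may be eventually confined even though no bounded convex invariant set exists.

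**Example 1.1.** Let $X=\mathbb R^3$ be Euclidean and identify $C=\mathbb R^2\times\{0\}$ with $\mathbb R^2$. For $x=(\xi,\eta)\in C$ put $s=s(x)=\eta-\xi^2$, and define
$$K(x)=\{(s,s^2+\tau,1):|\tau|\le1\},\qquad \Phi(y)=\{(0,\ y_1/2+y_1^2-y_2,\ 0)\}.$$
The set $K(C)$ is unbounded and disjoint from $C$. The inequality on $K(x)$ reads $(s/2-\tau)(\tau'-\tau)\ge0$ for all $|\tau'|\le1$. Hence $T(x)$ consists of the points $(s,s^2+\tau)$ with
$$\tau=1\ \text{ if } s\le2,\qquad \tau=s/2\ \text{ if } |s|\le2,\qquad \tau=-1\ \text{ if } s\ge-2 .$$
Three usual ways of finding a fixed point fail here.

- ▷ The set $T(x)$ has three points when $|s|<2$, and $T$ has no continuous selection. Such a selection would have $\tau=1$ for $s\le 2$ and $\tau=-1$ for $s>2$.
- ▷ No nonempty bounded convex set $D$ satisfies $T(D)\subseteq D$. Indeed, $s(D)$ would meet $[-1,1]$ and hence contain $\pm1$. Then $(\pm1,2)\in D$, so $2=s(0,2)\in s(D)$. If $b\in s(D)$ and $b\ge2$, then $(b,b^2-1)\in D$. At the midpoint between this point and $(-1,2)$ we have $s=(b+1)^2/4\ge b+1/4$. Thus $s(D)$ is unbounded.
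- ▷ The Leray–Schauder set $\{x:x\in\mu T(x)\text{ for some }0<\mu<1\}$ is unbounded. It contains $\mu(b,b^2-1)$, where $b$ is the positive root of $\mu(1-\mu)b^2=b+\mu$, and $\mu b\ge 1/(1-\mu)$.

On the other hand, the term $x_1$ of every orbit lies in the relatively open set $U=\{x\in C:|s(x)|<2\}$, and $K(U)$ is bounded. By Corollary 3.1 below, this yields a projected solution for every $\Phi$ satisfying (ii). For the operator above, the solutions are $(0,0)$, $(1,2)$ and $(-1,0)$.

Other existence results for projected solutions appear in [4,5] for finite dimensional spaces and in [6,7] for Banach spaces. Orbits were used in [8], where a solution is obtained from an asymptotically regular orbit, and in [9], where $T$ is shown to be a contraction under strong monotonicity and a smallness condition.

Our main result, Theorem 3.1, keeps the assumptions of Theorem 1.1 on $C$, together with (i) and (ii). The relative compactness of $K(C)$ is replaced by two conditions that it implies. The first is a compactness property of Galerkin approximations, which is automatic when $K$ is continuous with compact values. The second asks for a relatively open set $U$, met by every orbit, on which the passage from a set to its forward images is condensing. For continuous $K$ with compact values, both conditions hold if every orbit meets $U$ and $K(U)$ is relatively compact. The set $U$ need not be convex, bounded or invariant, and $U=C$ gives Theorem 1.1.

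Deducing fixed points from long-term behavior is the theme of the asymptotic fixed point theory of Browder [10], Horn [11], Nussbaum [12], and Hale and Lopes [13]. Its set-valued versions in [14,15] require acyclic or, more generally, admissible maps, and $T$ need not be of this kind. We adapt instead the mod $p$ argument of Zabreiko and Krasnosel'skii [16] and Steinlein [17] (see also [18]), keeping the solutions of the variational inequalities among the unknowns. The underlying idea that a parametrized fixed point set can play the role of a map is familiar from Dold's transfer [19], although we use no homology.

Section 2 collects the definitions and the topological tools. Section 3 contains the main theorem, its corollaries, a comparison with earlier results, and examples on the role of the hypotheses. Section 4 treats quasioptimization, and Section 5 concludes.

## 2. Notations and preliminary results

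We refer to [20] for set-valued analysis, and to [21] for the Brouwer degree and measures of noncompactness. The symbols $\operatorname{co}$, $\operatorname{cl}$, $\operatorname{gph}$ and $\operatorname{fix}$ denote convex hull, closure, graph and fixed point set. A map is *closed* if its graph is closed.

A map $\Gamma$ between Hausdorff spaces is upper semicontinuous with compact values if and only if, for all nets $x_\lambda\to x$ and $y_\lambda\in\Gamma(x_\lambda)$, a subnet of $\{y_\lambda\}$ converges to a point of $\Gamma(x)$ [20, Theorem 17.16]. Such maps are closed, send compact sets to compact sets, and are stable under composition. A *chain* of $\Gamma$ is a finite sequence $x_0,\dots,x_j$ with $x_{i+1}\in\Gamma(x_i)$. We write $\Gamma^j$ for the $j$-th iterate, with $\Gamma^0$ the identity, and
$$T^+(M)=\bigcup_{j\ge1}T^j(M).$$

The set $C$ is *approximatively compact* if, for each $y\in X$, every sequence $\{x_n\}\subseteq C$ with $\|x_n-y\|\to\operatorname{dist}(y,C)$ has a subsequence converging in $C$. In this case $C$ is closed and $P_C$ is upper semicontinuous with nonempty compact values.

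The Kuratowski measure $\alpha(M)$ is the infimum of those $\delta>0$ for which finitely many sets of diameter at most $\delta$ cover $M$. In particular, $\alpha(M)=+\infty$ if $M$ is unbounded. The measure $\alpha$ is monotone, vanishes exactly on relatively compact sets, and satisfies
$$\alpha(M\cup M')=\max\{\alpha(M),\alpha(M')\},\qquad \alpha(\operatorname{cl}\operatorname{co}M)=\alpha(M).$$

In the rest of this section, $C$ is approximatively compact and convex, and (i) and (ii) hold. Let $\operatorname{Sel}K$ be the set of continuous selections of $K$. By Michael's theorem [22, Theorem 3.2″], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Replacing one value $K(x)$ by a singleton contained in it preserves lower semicontinuity. Therefore
$$K(x)=\{\varphi(x):\varphi\in\operatorname{Sel}K\}\qquad\forall x\in C. \tag{1}$$

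**Definition 2.1.** A net $\{(x_\lambda,y_\lambda,y^*_\lambda)\}$ with $x_\lambda\in C$, $y_\lambda\in K(x_\lambda)$ and $y_\lambda^*\in\Phi(y_\lambda)$ is a *Galerkin net at $x\in C$* if $x_\lambda\to x$ and, for each $\varphi\in\operatorname{Sel}K$,
$$\langle y_\lambda^*,\varphi(x_\lambda)-y_\lambda\rangle\ge0\quad\text{eventually.}$$
The pair $(\Phi,K)$ is *Galerkin compact* if, for every Galerkin net, $\{y_\lambda\}$ has a norm convergent subnet.

If $K$ is upper semicontinuous with compact values, then $(\Phi,K)$ is Galerkin compact for every $\Phi$. The compactness may also come from the operator, as in Corollary 3.3.

**Lemma 2.1.** *Let $y_\lambda\to y$ in $K(C)$ and $y^*_\lambda\in\Phi(y_\lambda)$. There are $y^*\in\Phi(y)$ and a subnet along which $\langle y_\lambda^*,v_\lambda\rangle\to\langle y^*,v\rangle$ whenever $v_\lambda\to v$.*

**Proof.** The map $\Phi$ is bounded on a neighborhood of $y$ in $K(C)$. Otherwise there would be a sequence $u_n\to y$ in $K(C)$ such that the weak\*-compact set $\Phi(\{y,u_1,u_2,\dots\})$ is unbounded, contrary to the uniform boundedness principle. By (ii), a subnet of $\{y^*_\lambda\}$ converges weakly\* to some $y^*\in\Phi(y)$. This subnet is eventually bounded, and the claim follows. □

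**Lemma 2.2.** *Let $(\Phi,K)$ be Galerkin compact. For every Galerkin net at $x$, a subnet of $\{y_\lambda\}$ converges to a point of $S(x)$. Moreover, $S$ and $T$ are upper semicontinuous with nonempty compact values.*

**Proof.** Along a subnet $y_\lambda\to y$, and $y\in K(x)$ because $K$ is closed. Lemma 2.1 gives $y^*\in\Phi(y)$ with $\langle y^*,\varphi(x)-y\rangle\ge0$ for all $\varphi\in\operatorname{Sel}K$. By (1), $y\in S(x)$.

Any nets $x_\lambda\to x$ and $y_\lambda\in S(x_\lambda)$, together with the corresponding functionals, form a Galerkin net. Hence $S$ is upper semicontinuous with compact values.

Now fix $x\in C$. For each nonempty finite $F\subseteq\operatorname{Sel}K$, the problem $GVI(\Phi,\operatorname{co}\{\varphi(x):\varphi\in F\})$ is finite dimensional. Its feasible set is compact and convex, and its operator is upper semicontinuous with nonempty compact convex values, so it has a solution [1]. Directed by inclusion of the sets $F$, these solutions form a Galerkin net at $x$. Thus $S(x)\ne\emptyset$. The statement on $T$ follows by composition. □

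The next lemma is the classical fact behind the mod $p$ theorem [16,17]. We include a short proof.

**Lemma 2.3.** *Let $\sigma$ be a linear isometry of a Euclidean space $Z$ with $\sigma^p=I$. Let $O=\sigma(O)$ be a bounded open set such that $z,\sigma z,\dots,\sigma^{p-1}z$ are distinct for each $z\in O$. If a continuous map $G:Z\to Z$ commutes with $\sigma$ and has no zero on $\partial O$, then $p$ divides $\deg(G,O,0)$.*

**Proof.** For $q:Z\to Z$, the map $q^\sharp=\frac1p\sum_{k=0}^{p-1}\sigma^{-k}\circ q\circ\sigma^k$ commutes with $\sigma$. Choose $\delta>0$ with $|G|>2\delta$ on $\partial O$, and a polynomial map $q_0$ with $|q_0-G|<\delta$ on $\operatorname{cl}O$. Since $G^\sharp=G$, also $|q_0^\sharp-G|<\delta$ on $\operatorname{cl}O$.

Let $\mathcal P$ be the space of polynomial maps $Z\to Z$ of degree less than $p$. For $z\in O$, interpolation at the $p$ points $\sigma^kz$ shows that $q\mapsto q^\sharp(z)$ maps $\mathcal P$ onto $Z$. So $0$ is a regular value of $(z,q)\mapsto(q_0+q)^\sharp(z)$ on $O\times\mathcal P$. By the parametric transversality theorem [23, Chapter 2], for almost every $q$ it is a regular value of $G_1=(q_0+q)^\sharp$ on $O$. Choose such a $q$ with $|q^\sharp|<\delta$ on $\operatorname{cl}O$. Then
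$$\deg(G,O,0)=\sum_{z\in O,\ G_1(z)=0}\operatorname{sign}\det G_1'(z).$$
The zeros split into classes $\{z,\sigma z,\dots,\sigma^{p-1}z\}$ of $p$ elements. The sign is constant on each class because $G_1'(\sigma z)=\sigma G_1'(z)\sigma^{-1}$. □

We deduce a result of Browder–Horn type for maps defined through a variational inequality.

**Lemma 2.4.** *Let $D\subseteq\mathbb R^d$ and $\Delta\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $g:D\times\Delta\to D$ be continuous, and let $\Psi:D\times\Delta\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. Put*
$$R(x)=\{g(x,t): t\text{ solves }GVI(\Psi(x,\cdot),\Delta)\}.$$
*Suppose that $W$ is nonempty, convex and open in $D$, that $p$ is prime, and that*
$$R^j(\operatorname{cl}W)\subseteq W\qquad\text{for } p\le j<2p. \tag{2}$$
*Then $R$ has a fixed point in $W$.*

**Proof.** Assume first that $\Psi=\{\psi\}$ is single-valued, and write $\Pi$ for Euclidean projections. Put $h(x,t)=\Pi_\Delta(t-\psi(x,t))$. Then $t$ solves the variational inequality at $x$ exactly when $t=h(x,t)$. Let $Y=D\times\Delta$, and extend $g$ and $h$ to $\mathbb R^{d+n}$ by composing them with $\Pi_Y$.

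Write the points of $Z=(\mathbb R^{d+n})^p$ as $z=(z_0,\dots,z_{p-1})$, with $z_i=(x_i,t_i)$ and indices taken modulo $p$. Define $H:Z\to Y^p$ by
$$H(z)_i=\big(g(z_{i-1}),\,h(z_i)\big).$$
This map commutes with the cyclic shift $(\sigma z)_i=z_{i+1}$. Fix $a\in W$, $b\in\Delta$ and an open ball $\mathcal B\supseteq Y^p$ centered at the origin. Put
$$\Omega=\{z\in\mathcal B:\Pi_D(x_0)\in W\}.$$

For $\mu\in[0,1]$, let $H_\mu$ be obtained from $H$ by replacing its $x_0$-component with $\mu g(z_{p-1})+(1-\mu)a$. A fixed point $z\in\operatorname{cl}\Omega$ of $H_\mu$ lies in $Y^p$, so $x_0\in\operatorname{cl}W$. Moreover, $x_0,\dots,x_{p-1},g(z_{p-1})$ is a chain of $R$. By (2), $g(z_{p-1})\in W$, and convexity gives $x_0\in W$. Thus $H_\mu$ has no fixed point on $\partial\Omega$.

Next join $H_0$ linearly to the constant map with value $((a,b),\dots,(a,b))\in\Omega$. All fixed points of this homotopy lie in $Y^p$ and have $x_0=a$, so they lie in $\Omega$. Consequently
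$$\deg(I-H,\Omega,0)=1. \tag{3}$$

Suppose that $R$ has no fixed point in $W$, and let $z\in\operatorname{cl}\Omega$ be a fixed point of $H$. Then $x_i\in R^{p+i}(x_0)\subseteq W$ for $0\le i<p$. The $z_i$ are not all equal, since otherwise $x_0\in R(x_0)$. So $z$ belongs to the $\sigma$-invariant open set
$$O=\{z\in\mathcal B:\ \Pi_D(x_i)\in W\text{ for all } i,\text{ and the } z_i\text{ are not all equal}\}\subseteq\Omega .$$
By excision and (3), $\deg(I-H,O,0)=1$. Since $p$ is prime, each point of $O$ has $p$ distinct shifts. This contradicts Lemma 2.3.

For general $\Psi$, Cellina's approximation theorem [24, Section 1.12] provides continuous maps $\psi_k:Y\to\mathbb R^n$ whose graphs lie within distance $1/k$ of the compact set $\operatorname{gph}\Psi$. Let $R_k$ be the corresponding maps. By compactness of $\operatorname{gph}\Psi$, if $x_k'\in R_k(x_k)$ and $(x_k,x_k')\to(x,x')$ along a subsequence, then $x'\in R(x)$.

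It follows that $R_k$ satisfies (2) for large $k$. Otherwise, for some fixed $j\in[p,2p)$, chains of $R_k$ going in $j$ steps from $\operatorname{cl}W$ to the closed set $D\setminus W$ would accumulate at such a chain of $R$. Hence $R_k$ has a fixed point in $W$ for large $k$. These points accumulate at some $x\in\operatorname{cl}W$ with $x\in R(x)$, and then $x\in R^p(x)\subseteq W$. □

The last lemma carries this result over to $X$. For a nonempty compact convex set $D\subseteq C$, define
$$T_D:D\rightrightarrows D,\qquad T_D(x)=P_D(S(x)).$$
If $(\Phi,K)$ is Galerkin compact, then $T_D$ is closed by Lemma 2.2.

**Lemma 2.5.** *Let $(\Phi,K)$ be Galerkin compact and let $D\subseteq C$ be compact and convex. Let $W$ be nonempty, convex and open in $D$. If $p$ is prime and $T_D^j(\operatorname{cl}W)\subseteq W$ for $p\le j<2p$, then $T_D$ has a fixed point in $W$.*

**Proof.** Fix $a\in W$. For each $k\ge1$ choose a finite $1/k$-net $N_k\subseteq D$ of $D$ containing $a$, and put $D_k=\operatorname{co}N_k$. Define a continuous map $\pi_k:X\to D_k$ by
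$$\pi_k(y)=\frac{\sum_{c\in N_k}w_c(y)\,c}{\sum_{c\in N_k}w_c(y)},\qquad w_c(y)=\max\{0,\ \operatorname{dist}(y,D)+2/k-\|y-c\|\}.$$
The denominator is positive, and
$$\|\pi_k(y)-y\|\le\operatorname{dist}(y,D)+2/k. \tag{4}$$

Consider the pairs $\lambda=(k,F)$, where $F=\{\varphi_1,\dots,\varphi_n\}$ is a nonempty finite subset of $\operatorname{Sel}K$. We direct them by the order of $k$ and by inclusion of $F$. Let $\Delta$ be the unit simplex of $\mathbb R^n$. For $(x,t)\in D_k\times\Delta$ put $y(x,t)=\sum_it_i\varphi_i(x)\in K(x)$ and
$$g(x,t)=\pi_k(y(x,t)),\qquad \Psi(x,t)=\big\{(\langle y^*,\varphi_i(x)\rangle)_{i=1}^n:\ y^*\in\Phi(y(x,t))\big\}.$$
By Lemma 2.1, $\Psi$ is upper semicontinuous with nonempty compact convex values. Let $R_\lambda:D_k\rightrightarrows D_k$ be the map associated with these data in Lemma 2.4. If $x'\in R_\lambda(x)$, testing with the vertices of $\Delta$ gives $y\in K(x)$ and $y^*\in\Phi(y)$ such that
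$$x'=\pi_k(y),\qquad\langle y^*,\varphi(x)-y\rangle\ge0\quad\forall\varphi\in F. \tag{5}$$

Suppose that, along a subnet, $x'_\lambda\in R_\lambda(x_\lambda)$ and $(x_\lambda,x'_\lambda)\to(x,x')$. The points and functionals given by (5) form a Galerkin net at $x$. By Lemma 2.2, along a further subnet $y_\lambda\to y\in S(x)$. Then (4) yields $x'\in P_D(y)$, so $x'\in T_D(x)$. Thus limits of chains of $R_\lambda$ of a fixed length are chains of $T_D$.

We claim that, eventually in $\lambda$,
$$R_\lambda^j(\operatorname{cl}(W\cap D_k))\subseteq W\cap D_k\qquad\text{for } p\le j<2p .$$
Otherwise, for one such $j$ and a cofinal set of indices $\lambda$, some chain of $R_\lambda$ goes in $j$ steps from $\operatorname{cl}W$ to $D\setminus W$. Since $D^{j+1}$ is compact, a subnet of these chains converges to a chain of $T_D$ with the same property. This contradicts the hypothesis.

By Lemma 2.4, $R_\lambda$ eventually has a fixed point in $W$. A cluster point $x\in\operatorname{cl}W$ of these fixed points satisfies $x\in T_D(x)$, and hence $x\in T_D^p(x)\subseteq W$. □

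## 3. Existence results for $GQVI(\Phi,K)$

We can now state the main result.

**Theorem 3.1.** *Let $C$ be a nonempty approximatively compact convex subset of a Banach space $X$. Suppose that*

(i) *$K$ is lower semicontinuous and closed, and its values are nonempty and convex;*

(ii) *on $K(C)$, the map $\Phi$ is norm-to-weak\* upper semicontinuous and its values are nonempty, weak\*-compact and convex;*

(iii) *$(\Phi,K)$ is Galerkin compact;*

(iv) *there is a relatively open set $U\subseteq C$ such that*

- (a) *every orbit meets $U$;*
- (b) *if $M\subseteq U$ and $\alpha(M)\le\alpha(T^+(M))$, then $T^+(M)$ is relatively compact.*

*Then the set of projected solutions of $GQVI(\Phi,K)$ is nonempty and compact.*

**Proof.** By Lemma 2.2, $T$ is upper semicontinuous with nonempty compact values. In particular, every chain of $T$ extends to an orbit.

*Step 1. For each compact $M\subseteq C$ there is $N(M)\in\mathbb N$ such that every orbit starting in $M$ has a term $x_n\in U$ with $n\le N(M)$.*

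Otherwise, for each $k$ there is an orbit starting in $M$ whose terms of index at most $k$ lie outside $U$. The $n$-th terms of these orbits lie in the compact set $T^n(M)$. Since $\operatorname{gph}T$ and $C\setminus U$ are closed, a diagonal argument produces an orbit avoiding $U$. This contradicts (a).

As a consequence, $T^+(M)\subseteq M'\cup T^+(M'\cap U)$, where $M'=\bigcup_{n=0}^{N(M)}T^n(M)$ is compact. Since $\alpha(M'\cap U)=0$, condition (b) gives that
$$T^+(M)\text{ is relatively compact for every compact } M\subseteq C. \tag{6}$$

*Step 2. Let $A$ be the set of all terms of all two-sided sequences $\{x_n\}_{n\in\mathbb Z}\subseteq C$ that satisfy $x_{n+1}\in T(x_n)$ and have relatively compact range. Then $A$ is relatively compact.*

Apply Step 1 to the closure of the range of such a sequence. It shows that each term is preceded by a term in $U$. Hence $A\subseteq T^+(A\cap U)$, and so $\alpha(A\cap U)\le\alpha(T^+(A\cap U))$. By (b), $T^+(A\cap U)$ is relatively compact, and therefore so is $A$.

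*Step 3. If $M\subseteq C$, $T^+(M)$ is relatively compact and $V\supseteq A$ is open, then $T^j(M)\subseteq V$ for all large $j$.*

Otherwise there are orbits $\{x^k_n\}_n$ starting in $M$ and integers $j_k\to\infty$ with $x^k_{j_k}\notin V$. For each $n\in\mathbb Z$, the point $x^k_{j_k+n}$ is defined and belongs to $T^+(M)$ when $k$ is large. Along a diagonal subsequence, $x^k_{j_k+n}\to u_n$ for all $n\in\mathbb Z$. Then $u_{n+1}\in T(u_n)$ and $u_n\in\operatorname{cl}T^+(M)$. Thus $u_0\in A\setminus V$, which is impossible.

In particular $A\ne\emptyset$. If $A$ were empty, (6) would allow us to take a singleton for $M$ and $V=\emptyset$.

*Step 4. Construction of a compact convex set $D$.*

The set $Q=\operatorname{cl}\operatorname{co}A\subseteq C$ is compact. By (6), so is $L=\operatorname{cl}(Q\cup T^+(Q))$. Following a standard device for condensing maps [25], let $D$ be the intersection of all closed convex sets $D'\subseteq C$ such that
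$$L\cup T^+(D'\cap U)\subseteq D'.$$
The set $C$ has this property, and $D$ inherits it. Put $D_0=\operatorname{cl}\operatorname{co}(L\cup T^+(D\cap U))$. Then $D_0\subseteq D$, so $D_0$ has the property as well, and hence $D=D_0$. It follows that
$$\alpha(D\cap U)\le\alpha(D)=\alpha(T^+(D\cap U)).$$
By (b), $T^+(D\cap U)$ is relatively compact, so $D$ is compact.

The set $D$ need not be invariant under $T$. However, its subset
$$E=Q\cup T^+(Q)\cup(D\cap U)\cup T^+(D\cap U)$$
satisfies $T(E)\subseteq E$. If $x\in E$ and $y\in S(x)$, then $\emptyset\ne P_C(y)\subseteq D\subseteq C$, which forces $P_D(y)=P_C(y)$. Therefore
$$T_D(x)=T(x)\subseteq E\qquad\forall x\in E. \tag{7}$$

*Step 5. Conclusion.*

Let $N=N(Q)$. We claim that there is $r>0$ such that
$$\text{every chain } x_0,\dots,x_N \text{ of } T_D \text{ with } \operatorname{dist}(x_0,Q)\le r \text{ has a term in } U. \tag{8}$$
If not, the compactness of $D\setminus U$ and the closedness of $T_D$ give a chain $x_0,\dots,x_N$ of $T_D$ in $D\setminus U$ with $x_0\in Q$. By (7) it is a chain of $T$, contrary to the choice of $N$.

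The set $W=\{x\in D:\operatorname{dist}(x,Q)<r\}$ is nonempty, convex and open in $D$. Since $T^+(D\cap U)\subseteq D$, Step 3 gives $m\ge1$ such that $T^j(D\cap U)\subseteq W$ for $j\ge m$. From (7) and (8) we obtain
$$T_D^j(\operatorname{cl}W)\subseteq\bigcup_{n=0}^NT^{j-n}(D\cap U)\subseteq W\qquad\forall j\ge N+m .$$
Lemma 2.5, applied with any prime $p\ge N+m$, yields $\bar x\in W$ with $\bar x\in T_D(\bar x)$. By (8) applied to the constant chain, $\bar x\in D\cap U$. Then (7) gives $\bar x\in T(\bar x)$, so $\bar x$ is a projected solution.

Finally, $\operatorname{fix}T$ is closed and contained in $A$. Hence it is compact. □

Condition (b) involves all the iterates of $T$, but it follows from simpler conditions.

**Proposition 3.1.** *Let $C$ be as in Theorem 3.1, let (i)–(iii) hold, and let $U\subseteq C$ be a relatively open set met by every orbit. Each of the following conditions implies (b):*

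(b1) *$T(U)$ is relatively compact;*

(b2) *$U\cup T^+(U)$ is bounded, and $\alpha(T(M))<\alpha(M)$ for each of its subsets $M$ with $\alpha(M)>0$.*

**Proof.** Assume (b1) and put $M_0=\operatorname{cl}T(U)$. The number $N=N(M_0)$ of Step 1 exists, since its construction did not use (b). Let $x_0,\dots,x_j$ be a chain with $x_0\in U$ and $j\ge1$. Let $i$ be the largest index less than $j$ with $x_i\in U$. Then $x_{i+1}\in M_0$ and $x_{i+1},\dots,x_{j-1}\notin U$, so $j-i-1\le N$. Thus $T^+(U)$ lies in the compact set $\bigcup_{n=0}^NT^n(M_0)$.

Assume (b2), and let $M\subseteq U$ satisfy $\alpha(M)\le\alpha(T^+(M))$. For $M'=M\cup T^+(M)$ we have $T(M')=T^+(M)$, and hence $\alpha(M')=\alpha(T(M'))$. Therefore $\alpha(M')=0$. □

In the three corollaries below, $C$ is again nonempty, approximatively compact and convex.

**Corollary 3.1.** *Let $K$ be continuous with nonempty compact convex values, and let $\Phi$ satisfy (ii). Suppose that $K(U)$ is relatively compact for some relatively open set $U\subseteq C$ met by every orbit. Then the set of projected solutions is nonempty and compact.*

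**Proof.** Since $K$ is upper semicontinuous with compact values, it is closed and $(\Phi,K)$ is Galerkin compact. The set $T(U)$ lies in the compact set $P_C(\operatorname{cl}K(U))$. Apply Proposition 3.1 and Theorem 3.1. □

Under the assumptions of Theorem 1.1, the closed graph theorem shows that $K$ is continuous with compact values. So Theorem 1.1 is the case $U=C$ of Corollary 3.1. Taking balls for $U$ gives the following alternative.

**Corollary 3.2.** *Assume (i) and (ii), and let $K$ map bounded sets to relatively compact sets. Then the set of projected solutions is nonempty and compact, or for every $\rho>0$ there is an orbit with $\|x_n\|\ge\rho$ for all $n$.*

**Proof.** The closed graph theorem, applied locally, shows that $K$ is continuous with compact values. If the second statement fails for some $\rho$, Corollary 3.1 applies with $U=\{x\in C:\|x\|<\rho\}$. □

**Remark 3.1.** Since $T(x)\subseteq P_C(K(x))$, condition (a) can often be checked without knowing $\Phi$. It holds if $(P_C\circ K)^m(C)\subseteq U$ for some $m$. It also holds if some function $v:C\to[0,+\infty)$ satisfies
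$$v(x')\le v(x)-1\qquad\forall x\in C\setminus U,\ \forall x'\in P_C(K(x)).$$
Neither continuity nor convexity of $v$ is needed.

In the next result the sets $K(x)$ may be infinite dimensional balls or unbounded sets. Weak convergence is denoted by $\rightharpoonup$.

**Corollary 3.3.** *Let $X$ be reflexive, let $K$ have nonempty convex values, and let $\Phi$ satisfy (ii). Suppose that:*

(R1) *whenever $x_n\rightharpoonup x$ in $C$, every weak limit of points $y_n\in K(x_n)$ lies in $K(x)$, and every $z\in K(x)$ is, along a subsequence, a norm limit of points $z_n\in K(x_n)$;*

(R2) *$\Phi$ is bounded on bounded subsets of $K(C)$ and is of type $(S)_+$, that is, $y_n\to y$ whenever $y_n\rightharpoonup y$ in $K(C)$ and $\limsup\langle y_n^*,y_n-y\rangle\le0$ for some $y_n^*\in\Phi(y_n)$;*

(R3) *for each $\rho>0$ there is $\rho'>0$ such that $\langle y^*,y-z\rangle>0$ for all $x\in C\cap\rho B$, $z\in K(x)\cap\rho B$, $y\in K(x)\setminus\rho'B$ and $y^*\in\Phi(y)$.*

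*If some bounded set is met by every orbit, then the set of projected solutions is nonempty and compact.*

**Proof.** Condition (i) follows from (R1). To prove (iii), we use that in a reflexive space every point in the weak closure of a bounded set is the weak limit of a sequence from that set [26, Section 2.8].

Take a Galerkin net at $x$. Testing with one selection and using (R3), we see that $\{y_\lambda\}$ is eventually bounded. Passing to a subnet, we may assume that all three components are bounded and that $y_\lambda\rightharpoonup y$. Then $(x,y)$ is the weak limit of a sequence in $\operatorname{gph}K$, so $y\in K(x)$ by (R1). Choose $\varphi\in\operatorname{Sel}K$ with $\varphi(x)=y$. Eventually
$$\varepsilon_\lambda:=\max\{0,\langle y_\lambda^*,y_\lambda-y\rangle\}\le\|y_\lambda^*\|\,\|\varphi(x_\lambda)-y\|,$$
so $\varepsilon_\lambda\to0$. If no subnet of $\{y_\lambda\}$ converged to $y$ in norm, we would have $\|y_\lambda-y\|\ge\delta>0$ on a tail. The point $(y,0)$ lies in the weak closure of the corresponding bounded set of pairs $(y_\lambda,\varepsilon_\lambda)$. A sequence of these pairs converging weakly to $(y,0)$ contradicts (R2). This proves (iii).

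Now let $\{x_n\}\subseteq C$ be bounded, and let $y_n\in S(x_n)$ with associated functionals $y^*_n$. We pass to subsequences freely. First, $x_n\rightharpoonup x\in C$. By (R1) there is a bounded sequence of points of $K(x_n)$, so $\{y_n\}$ is bounded by (R3), and $y_n\rightharpoonup y\in K(x)$. Choose $z_n\in K(x_n)$ with $z_n\to y$. Then $\langle y_n^*,y_n-y\rangle\le\langle y^*_n,z_n-y\rangle\to0$, and $y_n\to y$ by (R2).

Thus $S$, and hence $T$, maps bounded sets to relatively compact sets. Proposition 3.1 and Theorem 3.1 apply, with $U$ the intersection of $C$ and a large open ball. □

Condition (R3) holds trivially when $K$ is bounded on bounded sets. We now compare these results with earlier ones.

- ▷ Theorem 3.1 contains [3, Theorem 3.1], and Example 1.1 shows that the extension is strict already in $\mathbb R^3$. As explained in [3], the result [6, Theorem 4.2] needs a compact set $C$, and [7, Theorem 4] needs a pseudomonotone operator. Neither is assumed here.
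- ▷ In [8, Theorem 3.6], quasiequilibrium problems in reflexive spaces are treated under conditions analogous to (R1) and (R2). There $C$ and $K(C)$ are bounded, and an orbit with $\|x_{n+1}-x_n\|\to0$ is assumed to exist. For quasivariational inequalities, Corollary 3.3 removes this last assumption and allows unbounded data. In exchange, it requires $C$ to be approximatively compact. This is automatic for closed convex sets in reflexive spaces with the Kadec–Klee property (see [3]).
- ▷ The asymptotic theorems for admissible maps [14,15] do not apply to $T$ in general. An admissible map has an upper semicontinuous submap with nonempty connected values. In Example 1.1 such a submap would be a continuous selection.

The first example below shows that $T$ may be expansive outside $U$. The others show that some natural weakenings of the hypotheses are impossible.

**Example 3.1.** Let $C_0$, $K_0$ and $s$ be the set, the constraint map and the function of Example 1.1. Let $Q_0\subseteq\ell_2$ be the Hilbert cube. In the Hilbert space $\mathbb R^3\times\ell_2$ put $C=C_0\times\ell_2$ and
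$$K(x,w)=K_0(x)\times\big(\theta(x)w+Q_0\big),\qquad\theta(x)=\max\{0,|s(x)|-2\}.$$
For every $\Phi$ satisfying (ii), Corollary 3.1 applies with $U=\{(x,w):|s(x)|<2\}$. Yet $\alpha(T(M))\ge\theta(x)\alpha(M)$ for every bounded set $M\subseteq\{x\}\times\ell_2$. Hence $T$ is neither compact nor condensing near any point where $\theta(x)>1$.

**Example 3.2.** In Corollary 3.1 it is not enough that from each point *some* orbit meets $U$. Let $X=\mathbb R^2$, identify $C=\mathbb R\times\{0\}$ with $\mathbb R$, and put
$$K(x)=[0,x^2+2]\times\{x\},\qquad\Phi(y)=\{(-\operatorname{dist}(y,J),0)\},$$
where $J=(\{1\}\times(-\infty,\frac12])\cup(\{0\}\times[\frac12,+\infty))$. Then $T(x)$ consists of $x^2+2$, of $1$ if $x\le\frac12$, and of $0$ if $x\ge\frac12$. From each point there is an orbit that stays in $U=(-1,2)$ after one step, and $K(U)$ is bounded. But $T$ has no fixed point.

Nor is it enough, in the setting of Corollary 3.2, that each orbit be bounded. Boyles [27] constructed a fixed point free homeomorphism $\beta$ of $\mathbb R^2$ all of whose orbits are bounded. Take $C=\mathbb R^2$, $K(x)=\{\beta(x)\}$ and $\Phi\equiv\{0\}$.

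**Example 3.3.** Neither (iii) nor (iv)(b) can be deleted from Theorem 3.1. In $X=\ell_2$, Kakutani's map $\kappa(w)=(\sqrt{1-\|w\|^2},w_1,w_2,\dots)$ is a continuous self-map of $B$ without fixed points.

- ▷ Let $C=U=B$, $K(x)=\{\kappa(x)\}$ and $\Phi\equiv\{0\}$. All the hypotheses except (b) hold, and $T=\kappa$ has no fixed point.
- ▷ Let $C=U=\{0\}$, $K(0)=B$ and $\Phi(y)=\{y-\kappa(y)\}$ on $B$. Testing with $z=\kappa(y)$ shows that $S(0)=\emptyset$. So there is no projected solution, although (i) and (ii) hold and (iv) holds vacuously.

## 4. Projected solutions for quasioptimization problems

Let $f:X\to\mathbb R$. Following [2], a projected solution of the quasioptimization problem $QOP(f,K)$ is a fixed point of
$$T_f(x)=P_C\big(\operatorname{argmin}_{K(x)}f\big).$$
We use the normal cone reduction of [2,3]. It relies on the following consequence of a theorem of Castellani and Giuli on the adjusted normal cone operator ([28, Theorem 3]; see also [3, Theorem 4.1]).

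**Theorem 4.1.** *Let $f$ be continuous and quasiconvex. There is a norm-to-weak\* upper semicontinuous map $G:X\setminus\operatorname{argmin}f\rightrightarrows B^*\setminus\{0\}$ with nonempty weak\*-compact convex values such that $\langle y^*,z-y\rangle\le0$ whenever $y^*\in G(y)$ and $f(z)<f(y)$.*

The next result reduces to [3, Theorem 4.2] when $U=C$.

**Theorem 4.2.** *Let $C$ be nonempty, approximatively compact and convex. Let $K$ be continuous with nonempty compact convex values, and let $f$ be continuous and quasiconvex. Suppose that $K(U)$ is relatively compact for some relatively open set $U\subseteq C$ that is met by every sequence with $x_{n+1}\in T_f(x_n)$. Then $QOP(f,K)$ has a projected solution.*

**Proof.** Put $\Phi=B^*$ on $\operatorname{argmin}f$ and $\Phi=G$ elsewhere. Since $\operatorname{argmin}f$ is closed and $G$ takes its values in $B^*$, condition (ii) holds.

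Let $y\in S(x)$ with associated functional $y^*$, and suppose that $f(z)<f(y)$ for some $z\in K(x)$. Then $y^*\in G(y)$, so $y^*\ne0$. The function $\langle y^*,\cdot-y\rangle$ is nonpositive on the open set $\{f<f(y)\}$, and hence negative on it. This contradicts $\langle y^*,z-y\rangle\ge0$.

Therefore $T(x)\subseteq T_f(x)$ for all $x\in C$, and so every orbit of $T$ meets $U$. Corollary 3.1 gives a fixed point of $T$, which is also a fixed point of $T_f$. □

## 5. Conclusions

For a continuous constraint map with compact convex values, the compactness required in [3, Theorem 3.1] is needed only on a relatively open set that every orbit meets. Theorem 3.1 also allows condensing behavior on that set and, under Galerkin compactness, noncompact constraint sets. Because the degree is computed on cycles of variational inequalities, no monotonicity is needed to give the sets $S(x)$ a topological structure.

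Our conditions are sufficient, and we do not claim that they are necessary. We have also kept the closedness of $K$, so [3, Theorem 3.3], which relaxes it in uniformly convex spaces, is not covered. Whether that relaxation can be combined with condition (iv) is left open.
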